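\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eb}{\epsilon_{\rm bias}}

\title{Asynchronous Federated Policy Gradient in $\log^{*}(1/\epsilon)$ Sampling Rounds:\\
Algorithm Design and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asynchronous federated policy gradient method AFedPG finds an $\epsilon$-optimal policy, up to an approximation error, from $\cO(\epsilon^{-2.5})$ trajectories. Other methods need only $\cO(\epsilon^{-2})$ trajectories, but they collect them in $\mathrm{poly}(1/\epsilon)$ consecutive rounds, which limits the gain from adding agents. We determine how many rounds are needed. We propose Prefetch-PG, in which agents sample in advance around all policies that the server can soon reach. With $R$ sampling rounds and $d$ policy parameters, its last iterate is $\epsilon$-optimal after $\cO(\epsilon^{-2}(\log^{(R)}\frac1\epsilon)^{d})$ trajectories, where $\log^{(R)}$ is the $R$-fold logarithm. We prove a matching lower bound for every $R$ and $d$. Thus, agents that sample without any feedback lose only a polylogarithmic factor, and $\log^{*}\frac1\epsilon\pm\cO(1)$ rounds are necessary and sufficient for the optimal $\cO(\epsilon^{-2})$ sample complexity. The latter guarantee has polynomial dependence on all problem parameters. We also determine the minimax time spent on sampling, up to a constant factor, for any number of agents with any speeds. The lower bounds hold for all algorithms, on finite MDPs with fully observed trajectories.
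\end{abstract}

\section{Introduction}

Policy gradient (PG) methods alternate between running a policy and improving it. When trajectories come from physical systems or expensive simulators, running the policy dominates the training time. Federated reinforcement learning (FedRL) spreads this work over $N$ agents, whose speeds may differ widely.

\citet{lan2025} proposed AFedPG for this setting. Suppose that agent $i$ needs time $t_i$ per trajectory, with $t_1\le\dots\le t_N$, and let $\bar t_m=(\sum_{i\le m}1/t_i)^{-1}$. Their main result (Theorem 5.1) states that $\cO(\epsilon^{-2.5}(1-\gamma)^{-7.5})$ trajectories suffice for $\epsilon$-optimality up to an approximation error. This gives a global time of $\cO(\bar t_N\epsilon^{-2.5})$. \citet{tyurin2026} reduced the number of sequential iterations to $\tO(\epsilon^{-1})$. For a single agent, the optimal order $\epsilon^{-2}$ of the sample complexity is now known \citep{mondal2024,cesani2026}.

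\textbf{Challenges:} All of these methods must wait for new trajectories polynomially many times in $1/\epsilon$. Each wait costs at least $t_1$, however many agents take part. Removing the waits means working with very stale data. However, a trajectory is informative only about policies near the one that produced it, and the policies that the server will need depend on data that have not yet arrived. This leads to our question:

\begin{center}
\emph{How often must the agents' sampling policies be refreshed, and what is the least time\\ in which a given set of agents can reach global optimality?}
\end{center}

We answer both parts up to constant factors; see Table~\ref{tab}. The starting point is that a normalized method can reduce the optimality gap from $\Delta$ to $\Delta'$ along a path of length $\cO(\log(\Delta/\Delta'))$. A set of $\cO(\log^d(\Delta/\Delta'))$ sampling policies therefore covers every path that the method could take. One round with $\epsilon^{-2}$ trajectories then reduces a gap of $x\epsilon$ to $\mathrm{polylog}(x)\,\epsilon$, and repeating this gives iterated logarithms.

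\begin{table}[t]
\centering\small
\caption{Dependence on $\epsilon$ for global convergence. A dash marks a single-agent method. The time $T^\star$ is defined in \eqref{eq:Tstar}. Section~\ref{sec:setup} describes the time model and Section~\ref{sec:conv} the assumptions.}
\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Method & Trajectories & Sampling rounds & Global time\\
\midrule
AFedPG \citep{lan2025} & $\cO(\epsilon^{-2.5})$ & one per trajectory & $\cO(\bar t_N\epsilon^{-2.5})$\\
Rennala NIGT \citep{tyurin2026} & $\tO(\epsilon^{-2.5})$ & $\tO(\epsilon^{-1})$ & $\tO(\min_m\bar t_m(\epsilon^{-2.5}+\frac m\epsilon))$\\
VR-SCRN \citep{masiha2022} & $\tO(\epsilon^{-2})$ & $\cO(\epsilon^{-0.5})$ & --\\
ANPG \citep{mondal2024} & $\cO(\epsilon^{-2})$ & $\cO(\epsilon^{-1})$ & --\\
LVR-PG \citep{cesani2026} & $\tO(\epsilon^{-2})$ & $\mathrm{poly}(1/\epsilon)$ & --\\
\midrule
\textbf{Prefetch-PG} & $\cO(\epsilon^{-2})$ & $\log^*\frac1\epsilon+\cO(1)$ & $\cO(\min_m\bar t_m(\epsilon^{-2}+m\log^*\frac1\epsilon))$\\
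\textbf{Prefetch-PG} & $\cO(\epsilon^{-2}(\log^{(R)}\frac1\epsilon)^d)$ & $R$ & $\cO(T^\star)$ for the best $R$\\
\textbf{Any algorithm} & $\Omega(\epsilon^{-2}(\log^{(R)}\frac1\epsilon)^d)$ & $R$ & $\Omega(T^\star)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of Contributions}

\begin{enumerate}[leftmargin=7mm]
\item \textbf{A prefetching technique:} Agents sample from a net of policies around the current iterate. The server then performs many variance-reduced updates without further access to the environment. We need no Hessians and no assumption on importance weights.
\item \textbf{Optimal sample complexity in $\log^*$ rounds:} The last iterate is $\epsilon$-optimal after $\cO(\epsilon^{-2})$ trajectories, collected in $\log^*(1/\epsilon)+\cO(1)$ rounds (Theorem~\ref{thm:global}). To our knowledge, the smallest number of rounds previously shown to give $\tO(\epsilon^{-2})$ trajectories is $\cO(\epsilon^{-0.5})$.
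\item \textbf{The full trade-off:} With $R$ rounds, the minimax sample complexity is $\Theta(\epsilon^{-2}(\log^{(R)}\frac1\epsilon)^d)$, with constants independent of $R$ (Theorems~\ref{thm:global} and~\ref{thm:lower}).
\item \textbf{Minimax time:} We give a formula for the optimal sampling time for every profile $(t_1,\dots,t_N)$ (Theorems~\ref{thm:time} and~\ref{thm:lower}). The lower bound also covers fully asynchronous algorithms that have no rounds.
\end{enumerate}

\textbf{Notation:} Norms are Euclidean for vectors and spectral for matrices. Logarithms are natural, and $x_+=\max\{x,0\}$. The function $\log^*x$ counts how many logarithms bring $x$ down to at most $1$.

\section{Related Work}

\textbf{Policy gradient methods:} Fisher non-degeneracy and a bounded transfer error imply weak gradient domination \citep{ding2022}. From this, \citet{fatkhullin2023} obtained $\tO(\epsilon^{-2.5})$ trajectories with gradients alone and $\tO(\epsilon^{-2})$ with Hessian-vector products. \citet{masiha2022} used cubic regularization with bounded importance-weight variance. \citet{mondal2024} proved an $\cO(\epsilon^{-2})$ bound for the average iterate of natural PG. \citet{cesani2026} proved an $\tO(\epsilon^{-2}(1-\gamma)^{-4})$ last-iterate bound and an $\Omega(\epsilon^{-2})$ lower bound. \citet{naskar2026} showed that the usual assumptions, when imposed on all of $\R^d$, already place every policy within the approximation error of the optimum. For this reason we impose them only on a superlevel set.

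Our inner update is not new. It is the normalized recursive estimator of \citet{nguyen2017} and \citet{fang2018}, with importance weights as in \citet{xu2020}. Controlling the weights by limiting the movement of the parameter appears in \citet{zhang2021}.

\textbf{Asynchronous FedRL:} The closest works are \citet{lan2025} and \citet{tyurin2026}. The latter uses the rule of \citet{tyurin2023}, which fills a batch from whichever agents finish first, and so do we. Its lower bound concerns stationary points and a black-box gradient oracle. Ours concerns global optimality and lets the algorithm see whole trajectories.

\textbf{Limited adaptivity:} Iterated logarithms govern the trade-off between rounds and samples in best-arm identification \citep{agarwal2017,jin2019}. There, they are functions of the number of arms, whereas here they are functions of the accuracy. Our lower bound follows the same principle of eliminating one round at a time. Reweighting samples from the center of a ball to run many steps inside it is used by \citet{carmon2023} in parallel convex optimization. Computing ahead for all possible futures is known as prefetching in Markov chain Monte Carlo \citep{brockwell2006}.

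\section{Problem Setup}\label{sec:setup}

\textbf{Markov decision process:} Each agent has a copy of one Markov decision process (MDP) with states $\mathcal S$, a finite action set $\mathcal A$, rewards $r(s,a)\in[0,r_{\max}]$, a fixed initial distribution, and discount factor $\gamma$. Put $H=1/(1-\gamma)$. For $\theta\in\R^d$, the policy $\pi_\theta$ has expected discounted return $J(\theta)$, advantage function $A_\theta$, normalized discounted state-action distribution $\nu_\theta$, and score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. Its Fisher matrix is $F(\theta)=\E_{\nu_\theta}[\psi_\theta\psi_\theta^\top]$. An optimal policy, which need not lie in the class, has return $J^\star$ and state-action distribution $\nu^\star$.

We stop each trajectory at an independent time $n\ge1$ with law $\PP(n)=\gamma^{n-1}/H$. If $\tau=(s_1,a_1,\dots,s_n,a_n)$ is generated by $\pi_z$, we estimate $\nabla J(\theta)$ by
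\begin{equation}\label{eq:g}
g_z(\tau,\theta)=H\,r(s_n,a_n)\,W\Psi,\qquad
W=\prod_{t=1}^n\frac{\pi_\theta(a_t|s_t)}{\pi_z(a_t|s_t)},\qquad
\Psi=\sum_{t=1}^n\psi_\theta(s_t,a_t).
\end{equation}

\textbf{Federated sampling:} Agent $i$ generates one trajectory at a time. Each takes time $t_i$ and is observed on completion, and an unfinished trajectory may be cancelled. The least time needed for $n>0$ trajectories is
\[
\cT(n)=\min\Big\{T:\ \sum_{i=1}^N\lfloor T/t_i\rfloor\ge n\Big\}.
\]
The \emph{sampling time} of an algorithm is its running time when communication and arithmetic are free. \citet{lan2025} also neglect server computation, but they include the evaluation of a gradient in $t_i$. Theorem~\ref{thm:time}(c) treats that accounting separately.

\section{Proposed Prefetch-PG}

\begin{definition}(Sampling rounds)
An algorithm uses $R$ sampling rounds if it collects its trajectories in $R$ batches, where the size and the sampling policies of each batch depend only on earlier batches and on internal randomness.
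\end{definition}

Let $M_g,M_h,\mu_F,\Delta$ be the constants of Appendix~\ref{app:ass}, and let $0<\epsilon\le\Delta$. Put $\bar M=(M_g^2+M_h)^{1/2}$ and
\begin{equation}\label{eq:par}
\mu=\frac{\mu_F}{M_g},\quad \kappa=\frac{\bar M}{\mu},\quad
\lambda=\frac1{12\bar M\sqrt H},\quad \beta=\mu\lambda,\quad
\sigma=C_0r_{\max}\bar MH^{3/2},
\end{equation}
where $C_0\ge1$ is the absolute constant of Lemma~\ref{lem:off}. The method runs $E$ epochs, numbered backwards as $j=E-1,\dots,0$. Epoch $j$ makes $q_j$ steps of length $\lambda/q_j$, where
\begin{equation}\label{eq:q}
E=\Big\lceil\frac1\beta\log\frac{2\Delta}\epsilon\Big\rceil,\qquad
q_j=\Big\lceil\frac{64\sigma}{\mu\epsilon}e^{-\beta j/2}\Big\rceil.
\end{equation}
A \emph{schedule} is a sequence of integers $E=E_0\ge E_1\ge\dots\ge E_R=0$. Round $k$ supplies the data for the epochs $E_k\le j<E_{k-1}$. Algorithms~\ref{alg:server} and~\ref{alg:agent} describe the server and the agents.

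\begin{algorithm}[t]
\caption{Prefetch-PG: Server.}\label{alg:server}
\begin{algorithmic}[1]
\REQUIRE Initial parameter $\theta=\theta_0$; schedule $(E_k)$.
\FOR{each $k=1,\dots,R$ with $m_k:=E_{k-1}-E_k>0$}
\STATE Let the anchors $\cZ_k$ be a $\lambda$-net of the ball of radius $(m_k-1)\lambda$ around $\theta$, with $|\cZ_k|\le(2m_k-1)^d$.
\STATE Have the agents store $n_k=\sum_{E_k\le j<E_{k-1}}2q_j^2$ trajectories of $\pi_z$ for every $z\in\cZ_k$.
\FOR{$j=E_{k-1}-1,\dots,E_k$}
\STATE Let $z$ be an anchor closest to $\theta$.
\FOR{$u=1,\dots,q_j$}
\IF{$u=1$}
\STATE $v\leftarrow$ mean of $g_z(\tau,\theta)$ over the next $q_j^2$ unused trajectories of $\pi_z$.
\ELSE
\STATE $v\leftarrow v\,+$ mean of $g_z(\tau,\theta)-g_z(\tau,\theta^-)$ over the next $q_j$ unused trajectories of $\pi_z$.
\ENDIF
\STATE $\theta^-\leftarrow\theta$; \ $\theta\leftarrow\theta+(\lambda/q_j)\,v/\|v\|$, with $0/0=0$.
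\ENDFOR
\ENDFOR
\ENDFOR
\ENSURE The last iterate $\hat\theta=\theta$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Prefetch-PG: Agent $i$ in round $k$.}\label{alg:agent}
\begin{algorithmic}[1]
\WHILE{the server requests trajectories}
\STATE Take an anchor $z\in\cZ_k$, run $\pi_z$, store the trajectory, and report $z$.
\ENDWHILE
\STATE On request, return the sum of $g_z(\tau,\theta)$, or of $g_z(\tau,\theta)-g_z(\tau,\theta^-)$, over the specified stored trajectories.
\end{algorithmic}
\end{algorithm}

\textbf{Normalized update at the server:} An epoch moves the parameter by at most $\lambda$, whatever the data are. Hence every epoch of round $k$ starts in the ball of Step 2, and it stays within $2\lambda$ of its anchor. At this distance, the estimator \eqref{eq:g} has second moment at most $\sigma^2$. A net of the stated size exists by the usual volume bound.

\textbf{Prefetching at the agent:} If the $t_i$ are known, the server divides the $S_k:=|\cZ_k|n_k$ trajectories of round $k$ among the agents in advance. The round then takes time $\cT(S_k)$. We state the theorems for this version. If the $t_i$ are unknown, each agent draws its anchors uniformly at random and works at its own pace. Once every anchor has $n_k$ trajectories, the server cancels the remaining work, which is at most one trajectory per agent. By Lemma~\ref{lem:collect}, the bounds on time and on stored trajectories then hold in expectation, up to a factor of $25$.

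\section{Convergence Analysis}\label{sec:conv}

\textbf{Global criterion:} As in \citet{lan2025}, the output $\hat\theta$ must satisfy
\begin{equation}\label{eq:goal}
J^\star-\E[J(\hat\theta)]\le\epsilon+\frac{\sqrt{\eb}}{1-\gamma}.
\end{equation}
Appendix~\ref{app:ass} lists the assumptions. They are those of \citet{lan2025}, except that Fisher non-degeneracy and the transfer-error bound are required only on a superlevel set of $J$. The constant $\Delta$ bounds the initial gap in excess of the approximation error. Define
\[
\ell_0=2\Delta/\epsilon,\qquad \ell_k=\max\{1,\log\ell_{k-1}\},\qquad R^\star=\min\{k:\ell_k=1\}=\log^*(2\Delta/\epsilon).
\]

\begin{theorem}\label{thm:global}
(Global) Under Assumptions~\ref{ass:1} and~\ref{ass:2}, Prefetch-PG satisfies \eqref{eq:goal} for every schedule. Moreover, there are numbers
\[
S=\cO\Big(\frac{r_{\max}^2\kappa^3}{(1-\gamma)^{3.5}\epsilon^2}\Big),\qquad
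\Lambda=\cO\Big(\frac{d\kappa}{\sqrt{1-\gamma}}\log\frac{2\kappa}{1-\gamma}\Big),
\]
with absolute implied constants, for which the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=7mm]
\item For every $1\le R\le R^\star$, some schedule uses at most $R$ rounds and at most $(2+(4\Lambda\ell_R)^d)S$ trajectories.
\item Some schedule uses at most $R^\star+\Lambda$ rounds and at most $3S$ trajectories.
\end{enumerate}
\end{theorem}

The optimal time is described by
\begin{equation}\label{eq:Tstar}
T^\star=\min_{1\le R\le R^\star}\Big[\cT\big(\epsilon^{-2}\ell_R^{\,d}\big)+\sum_{k=1}^{R-1}\cT\big(\epsilon^{-2}/\ell_k\big)\Big].
\end{equation}

\begin{theorem}\label{thm:time}
(Time) Under the same assumptions:
\begin{enumerate}[label=(\alph*),leftmargin=7mm]
\item For the best $R$, the schedule of Theorem~\ref{thm:global}(a) has sampling time $\cO(T^\star)$. The implied constant depends only on $d,\kappa,\gamma,r_{\max}$.
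\item The schedule of Theorem~\ref{thm:global}(b) has sampling time at most $\min_m\bar t_m\big(3S+m(R^\star+\Lambda)\big)$.
\item Suppose instead that a job of duration $t_i$ consists of one trajectory and at most two evaluations of \eqref{eq:g}, and that no other evaluations are allowed. Sampling each batch on demand then achieves \eqref{eq:goal} in time $\min_m\bar t_m(S+mK)$, where $K=\cO(r_{\max}\kappa^2H^2/\epsilon)$.
\end{enumerate}
\end{theorem}

In the next theorem, the algorithm knows the policy class and all constants. It may sample with any policies, including ones outside the class, and it sees all trajectories in full.

\begin{theorem}\label{thm:lower}
(Lower bounds) Fix $d\ge1$, and let $\gamma=1/2$, $r_{\max}=2$, $M_g=20$ and $M_h=420$. There are $\mu_F,c_0,c>0$, depending only on $d$, with the following property. Let $0<\eb\le1/16$, $0<\Delta\le c_0\sqrt{\eb}$ and $0<\epsilon\le c_0\Delta$. Suppose that an algorithm satisfies \eqref{eq:goal} on all three-state MDPs and policy classes that obey Assumptions~\ref{ass:1} and~\ref{ass:2} with these constants.
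\begin{enumerate}[label=(\alph*),leftmargin=7mm]
\item If it uses $R$ rounds and at most $n$ trajectories, then $n\ge c\,\epsilon^{-2}\ell_R^{\,d}$.
\item If it stops by time $T$, then $T\ge c\,T^\star$. This holds for all $N$ and all $t_1,\dots,t_N$.
\end{enumerate}
\end{theorem}

\textbf{Comparison to earlier guarantees:} Theorem~\ref{thm:global}(b) reduces the $\cO(\epsilon^{-2.5}(1-\gamma)^{-7.5})$ trajectories of AFedPG to $\cO(\epsilon^{-2}(1-\gamma)^{-3.5})$, which is $\cO(\epsilon^{-2}/N)$ per agent on average. Its number of rounds is optimal up to an additive constant. Indeed, a budget of $B\epsilon^{-2}$ forces $\ell_R\le B/c$, and hence $R\ge R^\star-\log^*(B/c)$.

For the time, consider $N=\lceil\epsilon^{-2}\rceil$ agents with $t_i=t$. The earlier bounds in Table~\ref{tab} give time of order $t\epsilon^{-0.5}$ at best, even if every batch is perfectly parallelized. In contrast, $T^\star=\Theta(t\log^*(2\Delta/\epsilon))$. With $N\ge\epsilon^{-2}\ell_1^d$ agents, $T^\star=t$. When gradient evaluations are charged as well, Theorem~\ref{thm:time}(c) still lowers the term $\epsilon^{-2.5}$ in the time of AFedPG and Rennala NIGT to $\epsilon^{-2}$.

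\section{Discussions}

\textbf{Conclusions:} Global convergence needs very little feedback from the server to the sampling policies. Without any feedback, the sample complexity grows by a factor of $\Theta(\log^d(1/\epsilon))$. Each further round applies one more logarithm inside this factor. The same trade-off determines the optimal sampling time of heterogeneous agents.

\textbf{Limitations and future work directions:} (i) Sampling rounds equal communication rounds only if agents may upload trajectories. When trajectories stay local, Prefetch-PG makes $\cO(1/\epsilon)$ exchanges of $d$-dimensional vectors, although these need no access to the environment. (ii) We do not claim that Theorem~\ref{thm:time}(c) is optimal. (iii) The constants in Theorems~\ref{thm:global}(a) and~\ref{thm:time}(a) are exponential in $d$, unlike those in the parts (b). The lower bounds do not track the constants' dependence on $d$, $\kappa$ or $\gamma$. (iv) The hard instances have $\Delta\le c_0\sqrt{\eb}$, so fewer rounds might suffice when $\eb=\cO(\epsilon^2)$. (v) We do not treat heterogeneous environments or service times that depend on the trajectory.

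\section*{Reproducibility Statement}
This work is theoretical and reports no experiments. Equations \eqref{eq:par}, \eqref{eq:q} and \eqref{eq:sched} specify the parameters of the method. Appendix~\ref{app:proofs} contains the assumptions and all proofs.

\appendix
\section{Theoretical Proofs}\label{app:proofs}

We first state the assumptions and the supporting lemmas. We then prove the three theorems in order.

\subsection{Assumptions}\label{app:ass}

\begin{assumption}\label{ass:1}
(Regularity) For all $s,a,\theta,\theta'$, we have $r(s,a)\in[0,r_{\max}]$, $\|\psi_\theta(s,a)\|\le M_g$, and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le M_h\|\theta-\theta'\|$.
\end{assumption}

Define the excess gap $h(\theta)=J^\star-J(\theta)-H\sqrt{\eb}$. Criterion \eqref{eq:goal} then reads $\E h(\hat\theta)\le\epsilon$.

\begin{assumption}\label{ass:2}
(Non-degeneracy and approximation) There are $\mu_F>0$ and $\Delta\in(0,r_{\max}H]$ such that $h(\theta_0)\le\Delta$, and every $\theta$ with $h(\theta)\le2\Delta$ satisfies
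\[
F(\theta)\succeq\mu_FI,\qquad
\E_{\nu^\star}\Big[\big(A_\theta-(1-\gamma)\langle F(\theta)^{-1}\nabla J(\theta),\psi_\theta\rangle\big)^2\Big]\le\eb.
\]
\end{assumption}

If the two conditions hold for all $\theta$, as in \citet{lan2025}, then Assumption~\ref{ass:2} holds with $\Delta=r_{\max}H$. Theorem~\ref{thm:lower} shows that the weaker form covers nontrivial problems. The algorithm does not need to know $\eb$. Since $d\mu_F\le\operatorname{tr}F(\theta_0)\le M_g^2$, we have $d\le\kappa$ and $\beta=1/(12\kappa\sqrt H)\le1/12$.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:elem}
The sequence $(\ell_k)$ is non-increasing, and $\ell_{k-1}\ge2\ell_k$ for $1\le k<R^\star$. Hence $\sum_{1\le k<R^\star}1/\ell_k\le2$. Moreover, for $a,n>0$ and $m\le N$,
\[
\cT(an)\le\lceil a\rceil\,\cT(n),\qquad \cT(n)\le\bar t_m(n+m).
\]
\end{lemma}
\begin{proof}
If $\ell_k>1$, then $\ell_{k-1}=e^{\ell_k}\ge2\ell_k$. The bounds on $\cT$ follow from $\lfloor\lceil a\rceil x\rfloor\ge\lceil a\rceil\lfloor x\rfloor$ and from $\sum_{i\le m}\lfloor T/t_i\rfloor\ge T/\bar t_m-m$.
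\end{proof}

Below, $\E_z$ denotes expectation over a trajectory of $\pi_z$.

\begin{lemma}\label{lem:off}
(Off-policy moments) Let Assumption~\ref{ass:1} hold, let $C_0$ be a large enough absolute constant, and put $L=\sigma/\lambda$. If $\theta$ and $\theta'$ lie within $2\lambda$ of $z$, then
\[
\E_zg_z(\tau,\theta)=\nabla J(\theta),\quad
\E_z\|g_z(\tau,\theta)\|^2\le\sigma^2,\quad
\E_z\|g_z(\tau,\theta)-g_z(\tau,\theta')\|^2\le L^2\|\theta-\theta'\|^2.
\]
In particular, $\nabla J$ is $L$-Lipschitz on $\R^d$.
\end{lemma}
\begin{proof}
We have $J(\theta)=H\sum_n\PP(n)\E_\theta[r(s_n,a_n)\mid n]$. The $n$-th expectation has gradient $\E_\theta[r(s_n,a_n)\Psi\mid n]$, of norm at most $nr_{\max}M_g$. We may therefore differentiate term by term, and a change of measure gives the first claim.

Fix a state, let $a\sim\pi_z(\cdot|s)$, and put $X=\log(\pi_\theta(a|s)/\pi_z(a|s))$. Then $|X|\le2\lambda M_g\le1/(6\sqrt H)$, and $\E X\le0$ by Jensen's inequality. Hoeffding's lemma gives $\E e^{3X}\le e^{1/(8H)}$. Conditioning step by step, we obtain
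\[
\E_\theta[W^2\mid n]=\E_z[W^3\mid n]\le e^{n/(8H)}.
\]
Thus, by the Cauchy--Schwarz inequality, every function $Y$ of the trajectory satisfies
\begin{equation}\label{eq:cs}
\E_z[W^2Y^2\mid n]=\E_\theta[WY^2\mid n]\le e^{n/(16H)}\big(\E_\theta[Y^4\mid n]\big)^{1/2}.
\end{equation}
For martingale differences $X_t$ in a Hilbert space, $\E\|\sum_tX_t\|^8\le C\,\E(\sum_t\|X_t\|^2)^4$ with an absolute constant $C$ \citep{burkholder1988}. The scores are martingale differences under $\pi_\theta$, so $\E_\theta[\|\Psi\|^8\mid n]\le Cn^4M_g^8$. Also, $\PP(n)\le e^{-(n-1)/H}/H$ gives $\sum_n\PP(n)n^pe^{n/(16H)}=\cO(H^p)$ for $p=1,2$. Hence \eqref{eq:cs} yields
\[
\E_z[W^2\|\Psi\|^2]=\cO(HM_g^2),\qquad
\E_z\big[W^2(\|\Psi\|^2+nM_h)^2\big]=\cO(H^2\bar M^4).
\]
The first bound proves the second claim. Along the segment from $\theta'$ to $\theta$, parameterized by $[0,1]$, the vector $W\Psi$ is Lipschitz. Its derivative has norm at most $W(\|\Psi\|^2+nM_h)\|\theta-\theta'\|$ almost everywhere. Integrating and using Jensen's inequality proves the third claim, because $L=12C_0r_{\max}\bar M^2H^2$. Finally, the first and third claims show that $\nabla J$ is $L$-Lipschitz on every ball of radius $2\lambda$, and hence on $\R^d$.
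\end{proof}

\subsection{Key Lemmas}

The first lemma is due to \citet{ding2022}. We repeat its proof to confirm that it uses the assumptions at a single parameter only.

\begin{lemma}\label{lem:dom}
(Gradient domination) If $h(\theta)\le2\Delta$, then $\|\nabla J(\theta)\|\ge\mu h(\theta)$.
\end{lemma}
\begin{proof}
The performance difference lemma \citep{kakade2002} states that $J^\star-J(\theta)=H\,\E_{\nu^\star}A_\theta$. By Assumption~\ref{ass:2} and Jensen's inequality, this is at most
\[
H\sqrt{\eb}+\E_{\nu^\star}\langle F(\theta)^{-1}\nabla J(\theta),\psi_\theta\rangle\le H\sqrt{\eb}+\|\nabla J(\theta)\|/\mu.\qedhere
\]
\end{proof}

The iterates may leave the set on which Lemma~\ref{lem:dom} applies. The batch sizes \eqref{eq:q} are chosen so that this event contributes only $\cO(\epsilon)$ to the expected gap.

\begin{lemma}\label{lem:last}
(Last iterate) For every schedule, $\E h(\hat\theta)\le\epsilon$.
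\end{lemma}
\begin{proof}
Epoch $j$ uses at most $2q_j^2$ trajectories, so no anchor runs out. The choice of an anchor depends only on trajectories already used. Given those, each new batch therefore consists of independent trajectories of $\pi_z$. All points at which it is evaluated lie within $2\lambda$ of $z$.

Index the updates by $i$. Let $j(i)$ be the epoch of update $i$, and put $\eta_i=\lambda/q_{j(i)}$, $e_i=v_i-\nabla J(\theta_i)$ and $h_i=h(\theta_i)$. Within epoch $j$, the errors $e_i$ form a martingale by Lemma~\ref{lem:off}. Hence
\[
\E\|e_i\|^2\le\frac{\sigma^2}{q_j^2}+q_j\cdot\frac{L^2(\lambda/q_j)^2}{q_j}=\frac{2\sigma^2}{q_j^2}.
\]
Next, $\langle\nabla J(\theta_i),v_i/\|v_i\|\rangle\ge\|v_i\|-\|e_i\|\ge\|\nabla J(\theta_i)\|-2\|e_i\|$. Smoothness then gives the usual inequality for normalized steps \citep[cf.][]{cutkosky2020}:
\begin{equation}\label{eq:asc}
h_{i+1}\le h_i-\eta_i\|\nabla J(\theta_i)\|+\eta_i\zeta_i,\qquad \zeta_i=2\|e_i\|+L\eta_i/2.
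\end{equation}
By \eqref{eq:q}, we have $(\E\zeta_i^2)^{1/2}\le4\sigma/q_{j(i)}\le\mu\epsilon\,e^{\beta j(i)/2}/16$.

Put $Y=\sum_i\eta_i\zeta_i$ and $Y'=\sum_ie^{-\beta j(i)}\eta_i\zeta_i$. The step lengths of an epoch sum to $\lambda$. Moreover, $\sum_{j\ge0}e^{-\beta j/2}\le4/\beta$ and $e^{\beta(E-1)}\le\ell_0$. Minkowski's inequality therefore gives
\[
(\E Y^2)^{1/2}\le\frac{\beta\epsilon}{16}\sum_{j<E}e^{\beta j/2}\le\frac{\epsilon\sqrt{\ell_0}}4,\qquad
\E Y'\le\frac{\beta\epsilon}{16}\sum_{j<E}e^{-\beta j/2}\le\frac\epsilon4.
\]
By \eqref{eq:asc}, every iterate satisfies $h_i\le\Delta+Y$. If $Y>\Delta$, it follows that $h(\hat\theta)\le2Y^2/\Delta$. If $Y\le\Delta$, then Lemma~\ref{lem:dom} applies to all iterates, and $h_{i+1}\le(1-\mu\eta_i)h_i+\eta_i\zeta_i$. The factors $1-\mu\eta_i$ lie in $[0,1]$, and their product over an epoch is at most $e^{-\beta}$. In this case, $h(\hat\theta)\le e^{-\beta E}\Delta+Y'\le\epsilon/2+Y'$. Combining the two cases,
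\[
\E h(\hat\theta)\le\frac\epsilon2+\frac\epsilon4+\frac2\Delta\cdot\frac{\epsilon^2\ell_0}{16}=\epsilon.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
(Batch sizes) Let $S=2^{16}\sigma^2/(\beta\mu^2\epsilon^2)$ and $K=\sum_{j<E}q_j$. Then $q_j\ge d$ for $j<E$, and
\[
\sum_{m\le j<E}2q_j^2\le Se^{-\beta m}\quad(m\ge0),\qquad K\le\frac{512\sigma}{\beta\mu\epsilon}.
\]
\end{lemma}
\begin{proof}
For $j<E$, we have $\epsilon e^{\beta j/2}\le\sqrt{2\Delta\epsilon}\le2\Delta$. Since $\sigma\ge\bar M\Delta$, the number rounded up to give $q_j$ is at least $32\kappa\ge d$. In particular, $q_j\le128\sigma e^{-\beta j/2}/(\mu\epsilon)$. Now sum the geometric series, using $1-e^{-x}\ge x/2$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:collect}
(Unknown speeds) With uniformly random anchors, round $k$ stores at most $24S_k$ trajectories in expectation. Its expected time is at most $25\,\cT(S_k)$.
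\end{lemma}
\begin{proof}
Let $M=|\cZ_k|$, and let $U$ be the number of draws until every anchor has appeared $n_k$ times. Lemma~\ref{lem:count} gives $\log M\le2dm_k\le n_k$. For integers $u\ge2S_k$, a Chernoff bound and a union bound give $\PP(U>u)\le Me^{-u/(8M)}$. Thus $\E U\le8S_k+16M^2e^{-n_k}\le24S_k$. The time is $\cT(U)\le\lceil U/S_k\rceil\cT(S_k)$ by Lemma~\ref{lem:elem}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global} (Global Convergence Rate)}

Lemma~\ref{lem:last} proves \eqref{eq:goal}. Take $S$ from Lemma~\ref{lem:count}, and let $\Lambda$ be the least positive integer with $\beta\Lambda\ge d\log(4\Lambda)+d+1$. Then $1/\beta\le\Lambda=\cO((d/\beta)\log(d/\beta))$. Substituting \eqref{eq:par} and $d\le\kappa$ gives the stated orders of $S$ and $\Lambda$.

For (a), choose
\begin{equation}\label{eq:sched}
E_k=\min\{E,\lceil\Lambda\ell_{k+1}\rceil\}\quad(0\le k<R),\qquad E_R=0.
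\end{equation}
This sequence is non-increasing, and $E_0=E$ because $\Lambda\ge1/\beta$. Since $m_k\le E_{k-1}\le2\Lambda\ell_k$, we have $|\cZ_k|\le(4\Lambda\ell_k)^d$. Lemma~\ref{lem:count} gives $n_k\le Se^{-\beta E_k}$.

Let round $k<R$ be nonempty. Then $E_k<E$, so $E_k\ge\Lambda\ell_{k+1}$. As $\ell_{k+1}=\max\{1,\log\ell_k\}$, the choice of $\Lambda$ gives
\[
\beta E_k\ge d\log(4\Lambda)+(d+1)\log\ell_k.
\]
Consequently,
\begin{equation}\label{eq:sizes}
S_k\le S/\ell_k\quad(k<R),\qquad S_R\le(4\Lambda\ell_R)^dS.
\end{equation}
Summing with Lemma~\ref{lem:elem} proves (a).

For (b), take $R=R^\star$. The last round has at most $\lceil\Lambda\ell_{R^\star}\rceil=\Lambda$ epochs. Give each of them its own round. Each new round has a single anchor, so together they use at most $S$ trajectories. The first $R^\star-1$ rounds use at most $2S$. \qed

\subsection{Proof of Theorem~\ref{thm:time} (Time Complexity)}

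The sampling time is the sum of $\cT(S_k)$ over the nonempty rounds. For (a), choose the minimizing $R$ in \eqref{eq:Tstar}, and combine \eqref{eq:sizes} with $\cT(an)\le\lceil a\rceil\cT(n)$. For (b), sum the bounds $\cT(S_k)\le\bar t_m(S_k+m)$.

For (c), let the anchor of each epoch be its first iterate, and collect each batch when it is needed. The evaluation points are then known when a job starts. The proof of Lemma~\ref{lem:last} is unchanged. By Lemma~\ref{lem:count}, there are $K=\cO(r_{\max}\kappa^2H^2/\epsilon)$ batches of total size at most $S$. The same bound on $\cT$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bounds)}

We hide the best parameter in a sequence of nested balls. Actions outside a ball reveal nothing about the smaller balls inside it, and we show that each round can locate only one more ball. Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and may change between lines. Constants with subscripts are fixed, and $c_0$ is chosen last.

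\textbf{Step 1: Nested costs.} Let $R\ge0$, and let $D_0,\dots,D_R$ be radii with $D_k\le D_{k-1}/32$. Let $x_0=\theta_0=0$, and let $x_1,\dots,x_{R+1}$ be centers with $\|x_{k+1}-x_k\|\le D_k/16$. Write $B_k$ for the open ball of radius $D_k$ around $x_k$. For $0\le j\le R$ and $0\le k\le R+1$, define
\begin{gather*}
\chi_j(y)=\min\{1,(2-2\|y-x_j\|/D_j)_+\},\qquad
X_k(y)=\sum_{j<k}(x_{j+1}-x_j)\chi_j(y),\\
G_k(y)=\epsilon\exp(4\|y-X_k(y)\|),\qquad \bar G_k=\min\{G_k,1/4\}.
\end{gather*}
We omit the index $R+1$ and write $x,X,G,\bar G$.

The ball $B_{j+1}$ lies in the region where $\chi_j=1$. Hence $X_k(x_k)=x_k$, and at almost every point at most one $\chi_j$ has a nonzero gradient. It follows that $X_k$ is $\frac18$-Lipschitz, that $\log G_k$ is $4.5$-Lipschitz, and that
\begin{equation}\label{eq:growth}
\epsilon e^{3\|y-x_k\|}\le G_k(y)\le\epsilon e^{4.5\|y-x_k\|}.
\end{equation}
For $j\ge k$, the function $\chi_j$ vanishes outside $B_k$. Also, $\|x-x_k\|\le D_k/15$. Therefore, for $k\le R$,
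\begin{equation}\label{eq:local}
G=G_k\ \text{ outside }B_k,\qquad \max\{G,G_k\}\le\epsilon e^{5D_k}\ \text{ on }B_k.
\end{equation}
Put $w=y-x$. Both $y-X(y)$ and its derivative in the direction $w$ are within $\|w\|/8$ of $w$. So the derivative of $\|y-X(y)\|$ in the direction $w$ is at least $(\frac78-\frac28)\|w\|$. This gives
\begin{equation}\label{eq:radial}
\langle\nabla\log G(y),y-x\rangle\ge2.5\|y-x\|\quad\text{for almost every }y.
\end{equation}

\textbf{Step 2: Smoothing.} Let $\omega(y)=\sqrt{1+\|y\|^2}$, and let $\xi$ have density proportional to $e^{-20\omega(\xi)}$. The location family $\theta+\xi$ has score $\psi^\circ_\theta(y)=20(y-\theta)/\omega(y-\theta)$. This score and its derivative both have norm at most $20$. The Fisher matrix of the family is $\E[20\nabla^2\omega(\xi)]$. By rotational symmetry, it equals $\iota I$ for some $\iota\in(0,20]$. Define
\[
f(\theta)=\E G(\theta+\xi),\qquad \bar f(\theta)=\E\bar G(\theta+\xi),\qquad
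\Gamma(\theta)=-\iota^{-1}\langle\nabla\bar f(\theta),\psi^\circ_\theta(x)\rangle.
\]
The functions $\log G$ and $\log\bar G$ are $4.5$-Lipschitz, and $\E e^{10\|\xi\|}<\infty$. Hence, pointwise,
\begin{equation}\label{eq:comp}
cG\le f\le CG,\qquad c\bar G\le\bar f\le f,\qquad\|\nabla f\|\le4.5f.
\end{equation}
By \eqref{eq:radial} and the Lipschitz bound on $\log G$,
\[
\langle\nabla f(\theta),\theta-x\rangle\ge\E\big[G(\theta+\xi)(2.5\|\theta-x\|-7\|\xi\|)\big]\ge f(\theta)(2.5\|\theta-x\|-C).
\]
The right side is at least $2f(\theta)\omega(\theta-x)$ once $\|\theta-x\|\ge C_1$. Next, $0\le G-\bar G\le G^2$. Differentiating the density therefore gives
\[
\|\nabla f(\theta)-\nabla\bar f(\theta)\|\le20\,\E[G(\theta+\xi)^2]\le CG(\theta)^2.
\]
Suppose that $G(\theta)\le c_1$, for a small enough $c_1<1/4$. Then $|\Gamma(\theta)|\le CG(\theta)$. If $\|\theta-x\|\ge C_1$, we also get $\Gamma\ge(20/\iota)(2f-CG^2)\ge\bar f$ at $\theta$. If $\|\theta-x\|<C_1$, then $G(\theta)\le C\epsilon$ by \eqref{eq:growth}. In both cases,
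\begin{equation}\label{eq:resid}
-CG(\theta)\le\bar f(\theta)-\Gamma(\theta)\le C_2\epsilon\qquad\text{whenever }G(\theta)\le c_1.
\end{equation}
None of these constants depends on $R$, the radii or the centers.

\textbf{Step 3: The random instance.} Put $C_3=2C_2+2$. By \eqref{eq:growth} and \eqref{eq:comp}, there is a constant $D_*$ such that, for $c_0$ small enough,
\begin{equation}\label{eq:far}
\|\theta-x\|\ge D_*/16\quad\Longrightarrow\quad\bar f(\theta)\ge4(C_3+2)\epsilon.
\end{equation}
Let $\ell_*$ be a large constant, to be fixed in Step 5. We use either $R=0$, or $R\ge1$ with $\ell_R\ge\ell_*$. Set
\[
D_{k-1}=\ell_k/40\quad(1\le k\le R),\qquad D_R=D_*.
\]
For large $\ell_*$, these radii satisfy $D_k\le D_{k-1}/32$.

For $1\le k\le R$, fix a maximal $2D_k$-separated subset of the ball of radius $D_{k-1}/16$ around $0$. By a volume comparison, it has $M_k\ge(D_{k-1}/(32D_k))^d$ points. Draw $x_k-x_{k-1}$ uniformly from this set, independently for each $k$. Given the earlier centers, $B_k$ is then uniform among $M_k$ disjoint balls. Finally, let $x=x_R\pm(D_*/16)\mathbf e_1$, with an independent uniform sign and a fixed unit vector $\mathbf e_1$.

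Partition a large cube into small cubes, and take its complement as one more cell. Choose a representative point in each cell, and let $[y]$ be the representative of the cell containing $y$. An action is a pair $(y,u)$, where $y$ is a representative and $u\in\{1,\dots,2Z\}$ for a large integer $Z$. Draw $u^\star$ uniformly and independently, and put
\[
a^\star=([x],u^\star),\qquad b=\sqrt{\eb}-C_2\epsilon.
\]
For small $c_0$, we have $2\epsilon<\sqrt{\eb}/2\le b\le1/4$. The MDP and the policy class are as follows.
\begin{itemize}[leftmargin=6mm]
\item At the initial state $s_\circ$, the action $a=(y,u)$ earns $b\mathbf 1\{a=a^\star\}$. It leads to state $1$ with probability $\frac12-\bar G(y)$, and otherwise to state $0$.
\item The states $s\in\{0,1\}$ are absorbing, with reward $s+2b\mathbf 1\{u\text{ is even}\}$.
\item At $s_\circ$, the policy $\pi_\theta$ plays $y=[\theta+\xi]$ and a uniform $u$. At the other states, it is uniform.
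\end{itemize}

\textbf{Step 4: The assumptions hold.} At $s_\circ$, the score is the conditional mean of $\psi^\circ_\theta$ on a cell. Its derivative is the conditional mean of $\nabla_\theta\psi^\circ_\theta$ plus the conditional covariance of $\psi^\circ_\theta$. At the other states, the score is zero. So Assumption~\ref{ass:1} holds with $M_g=20$ and $M_h=420$.

Since $\gamma=1/2$, every policy gives weight $1/2$ to $s_\circ$. Under $\pi_\theta$ and under an optimal policy, the action value at $s_\circ$ is $b\mathbf 1\{a=a^\star\}-\bar G(y)$ plus a constant. For a fine partition, $\bar G([x])\le2\epsilon<b$. An optimal policy therefore plays $a^\star$ at $s_\circ$, and an even $u$ afterwards. At the absorbing states, its actions have advantage $b$ under $\pi_\theta$.

Now let the mesh tend to zero, and let the large cube and $Z$ grow. The function $\bar G$ is Lipschitz and is constant outside a bounded set, so $\sup_y|\bar G([y])-\bar G(y)|\to0$. Also, $\pi_\theta(a^\star|s_\circ)\le1/(2Z)$. Since scores are bounded, the following limits are uniform on $\R^d$:
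\[
A_\theta(s_\circ,a^\star)\to b-\epsilon+\bar f(\theta),\qquad
J^\star-J(\theta)\to2b-\epsilon+\bar f(\theta),\qquad
\nabla J(\theta)\to-\nabla\bar f(\theta).
\]
On each small cube, the score differs from $\psi^\circ_\theta$ by at most $20$ times the diameter. The probability of the outer cell tends to zero uniformly for bounded $\theta$. Hence, uniformly on the bounded set $\{G\le c_1\}$, we have $F(\theta)\to(\iota/2)I$ and
\[
\mathrm{res}(\theta):=A_\theta(s_\circ,a^\star)-\tfrac12\langle F(\theta)^{-1}\nabla J(\theta),\psi_\theta(s_\circ,a^\star)\rangle\to b-\epsilon+\bar f(\theta)-\Gamma(\theta).
\]
There are finitely many sequences of centers. We can therefore fix one partition and one $Z\ge4\epsilon^{-2}\ell_0^d$ with the following properties for all of them. The gap $J^\star-J$ is within $\epsilon$ of its limit everywhere. On $\{G\le c_1\}$, the residual is within $\epsilon$ of its limit and $F\succeq\mu_FI$, where $\mu_F=\iota/4$. The resulting policy class does not depend on the centers or on $u^\star$.

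Since $H\sqrt{\eb}=2b+2C_2\epsilon$, we obtain
\begin{equation}\label{eq:hf}
\bar f-C_3\epsilon\le h\le\bar f\quad\text{on }\R^d.
\end{equation}
By \eqref{eq:local} and \eqref{eq:comp}, $h(0)\le C\epsilon e^{5D_0}\le C\epsilon\ell_0^{1/8}$. This is at most $\Delta=\epsilon\ell_0/2$ for small $c_0$.

Suppose that $h(\theta)\le2\Delta$. Then \eqref{eq:hf} and \eqref{eq:comp} give $\bar G(\theta)\le C\Delta\le c_1$, so $G(\theta)=\bar G(\theta)$. Thus $F(\theta)\succeq\mu_FI$. By \eqref{eq:resid} and $\Delta\le c_0\sqrt{\eb}$,
\[
0\le b-2\epsilon-C\Delta\le\mathrm{res}(\theta)\le b+C_2\epsilon=\sqrt{\eb}.
\]
At the absorbing states, the residual under $\nu^\star$ is $b\le\sqrt{\eb}$. This verifies Assumption~\ref{ass:2}.

\textbf{Step 5: Eliminating rounds.} Consider an algorithm that observes at most $n$ trajectories. Call it \emph{$R$-staged} if its observations split into $R$ consecutive stages with two properties.
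\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item At the start of stage $k$, its history and internal randomness determine a list $\mathcal L_k$ of at most $n$ trajectories, together with their first actions. The list contains all earlier observations.
\item At most $\epsilon^{-2}/\ell_k$ observations of stage $k$ are outside $\mathcal L_k$.
\end{enumerate}
Here, the internal randomness includes that used to draw actions.

\begin{lemma}\label{lem:staged}
An algorithm as in Theorem~\ref{thm:lower} has $n\ge c\epsilon^{-2}$. If it is $R$-staged, then $n\ge c\epsilon^{-2}\ell_R^d$.
\end{lemma}
\begin{proof}
When $\ell_R<\ell_*$, the second claim follows from the first after reducing $c$. So assume that $\ell_R\ge\ell_*$ and $n\le c_2\epsilon^{-2}\ell_R^d$, for a small constant $c_2\le1$. We show that, on the random instance,
\begin{equation}\label{eq:fail}
\PP(\|\hat\theta-x\|\ge D_*/16)\ge1/4.
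\end{equation}
By \eqref{eq:far}, \eqref{eq:hf} and $\bar f\ge0$, this implies $\E h(\hat\theta)\ge2\epsilon$. Some instance then violates \eqref{eq:goal}.

Condition on the internal randomness. First remove the reward of $a^\star$ at $s_\circ$. The modified run is independent of $u^\star$, and it agrees with the true run unless an observed first action has $u=u^\star$. This has probability at most $n/(2Z)\le1/8$. In the modified run, a trajectory carries only one random bit, namely its first transition.

Let $P_k$ be the joint law of the centers and the modified run when the transitions use $\bar G_k$. Put $P=P_{R+1}$. Let $\delta_k$ be the total variation distance between $P$ and $P_k$, restricted to the centers and the first $k$ stages. Then $\delta_0=0$.

Call a trajectory a \emph{hit} if its first action has $y\in B_k$. Under $P_{k-1}$, the list $\mathcal L_k$ is independent of $x_k$ given the earlier centers. The expected number of hits in $\mathcal L_k$ is therefore at most $n/M_k$. Fix $p_k>0$. By Markov's inequality and the definition of $\delta_{k-1}$, this number exceeds $n/(p_kM_k)$ with $P$-probability at most $\delta_{k-1}+p_k$. Outside that event, the first $k$ stages contain at most
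\[
N_k=\frac n{p_kM_k}+\frac{\epsilon^{-2}}{\ell_k}
\]
hits.

Cut the record of the first $k$ stages just before the number of hits would exceed $N_k$. By \eqref{eq:local}, only hits have different conditional laws under $P$ and $P_k$. Bernoulli laws with means $p,q\in[\frac14,\frac12]$ have relative entropy at most $6(p-q)^2$. By the chain rule, the laws of the centers and the cut record have relative entropy at most $6N_k\epsilon^2e^{10D_k}$. When no cut occurs, the cut record is the full record. Pinsker's inequality thus gives
\begin{equation}\label{eq:tv}
\delta_k\le\delta_{k-1}+p_k+\big(3N_k\epsilon^2e^{10D_k}\big)^{1/2}.
\end{equation}

For $k<R$, take $p_k=\ell_k^{-1/4}$. Here $\ell_{k+1}=\log\ell_k\ge\ell_R$, so $e^{10D_k}=\ell_k^{1/4}$. For large $\ell_*$,
\[
n\epsilon^2/M_k\le(32\ell_{k+1}^2/\ell_k)^d\le\ell_k^{-3/4}.
\]
Hence $N_k\epsilon^2\le2\ell_k^{-1/2}$, and the increment in \eqref{eq:tv} is at most $4\ell_k^{-1/8}$. By Lemma~\ref{lem:elem}, these increments are dominated by a geometric series. Their sum is at most $1/16$ for large $\ell_*$.

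For $k=R$, take $p_R=1/32$. Then
\[
N_R\epsilon^2\le32c_2(1280D_*)^d+1/\ell_*.
\]
Since $D_R=D_*$, the square root in \eqref{eq:tv} is at most $1/32$ for large $\ell_*$ and small $c_2$. We conclude that $\delta_R\le1/8$.

Under $P_R$, the pair $(\hat\theta,x_R)$ is independent of the sign in $x$. The two candidates for $x$ are $D_*/8$ apart, so the event in \eqref{eq:fail} has $P_R$-probability at least $1/2$. Its true probability is at least $\frac12-\frac18-\frac18$, which proves \eqref{eq:fail}.

For the first claim, use the instance with $R=0$ and suppose that $n\le c_2\epsilon^{-2}$. The chain rule and Pinsker's inequality bound the distance between $P$ and $P_0$ on the whole run by $(3c_2e^{10D_*})^{1/2}\le1/8$. Then \eqref{eq:fail} follows in the same way.
\end{proof}

\textbf{Step 6: Conclusion.} An algorithm with $R$ rounds is $R$-staged, with $\mathcal L_k$ consisting of the trajectories of rounds $1,\dots,k$. So Lemma~\ref{lem:staged} proves (a).

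For (b), the algorithm observes at most $n=\sum_i\lfloor T/t_i\rfloor$ trajectories. Put $T_0=0$ and $T_k=T_{k-1}+\cT(\epsilon^{-2}/\ell_k)$. Let $R$ be the smaller of $R^\star$ and the first $k\ge1$ with $T_k\ge T$. Then $T_{R-1}\le T$. We claim that $n\ge c\epsilon^{-2}\ell_R^d$.

If $R=R^\star$, this is the first part of Lemma~\ref{lem:staged}. Otherwise $T_R\ge T$. Let stage $k$ consist of the observations made during $(T_{k-1},T_k]$, with ties ordered by agent. Let $\mathcal L_k$ contain the trajectories that are complete at time $T_{k-1}$, and those that are running then (or start then) and can finish by time $T$. Agent $i$ contributes at most $\lfloor T/t_i\rfloor$ of them, which gives (i). Every other observation of stage $k$ starts strictly after $T_{k-1}$ and ends by $T_k$. These finitely many trajectories fit in an interval shorter than $\cT(\epsilon^{-2}/\ell_k)$, so there are fewer than $\epsilon^{-2}/\ell_k$ of them. This gives (ii), and Lemma~\ref{lem:staged} proves the claim.

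By the claim, $\cT(c\epsilon^{-2}\ell_R^d)\le T$. Lemma~\ref{lem:elem} now yields
\[
T^\star\le\cT(\epsilon^{-2}\ell_R^d)+T_{R-1}\le(\lceil1/c\rceil+1)\,T,
\]
which proves (b). \qed

\end{document}
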